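# The Optimal Interference Exponent of Attention in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention in superposition serves an $M\times N$ grid of inputs with only $M$ key vectors and $N$ query vectors per token. The price is interference between channels. For the FAVOR+S mechanism of width $D$, Menet et al. showed that an error $\varepsilon$ in an attention score is exponentially unlikely, with an exponent of order $D\varepsilon^2/(MN-1)^2$ on well-spread unit inputs. We determine the best possible exponent, including its constant: it is $(1+o(1))\,D\varepsilon^2/(2(MN-1))$. Orthogonal binding attains it for all inputs. Our main result is that no scheme does better, even if keys and queries are encoded by arbitrary randomized, nonlinear, discontinuous maps of unbounded norm. This holds as $\varepsilon\to0$, provided that the exponent dominates $\log(MN/\varepsilon)$ and $MN\le\varepsilon^{-3}$. The last condition is unnecessary for schemes that add up bound vectors of norm at most one.

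## 1 Introduction

A wide neural network can process several inputs in one pass if they are first merged into a single vector. The MIMONets of Menet et al. [1] apply this idea to attention. Each of $MN$ channels multiplies its keys and queries coordinatewise by its own random sign vector. Keys are summed along the rows of an $M\times N$ grid and queries along its columns. The inner product of a row sum and a column sum then stands in for the score of the channel where they meet.

The main theorem of [1], *FAVOR+S Inter-Channel Noise*, bounds the probability that this inner product misses the intended score $s$ by more than $\varepsilon=\alpha|s|$. For unit vectors whose coordinates have equal magnitude, its exponential bound is

$$2(MN-1)\exp\Big(-\frac{D\varepsilon^2}{2(MN-1)^2}\Big).\tag{1}$$

On such inputs, the sharp Hanson–Wright inequality [2] removes the square from the denominator. On concentrated inputs, however, sign binding fails with constant probability at every width. Moreover, an analysis of one mechanism does not show whether a learned or nonlinear mechanism could fit more channels into the same width.

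This paper has three results.

(1) With orthogonal binding, the failure probability is at most

$$2\exp\Big(-\frac{D\varepsilon^2}{2(MN-1+2\varepsilon+\varepsilon^2)}\Big)\tag{2}$$

for all inputs in the unit ball and all $M,N,D,\varepsilon$ (Section 3). The proof is a standard Gaussian comparison.

(2) For small $\varepsilon$, the exponent in (2) is asymptotically optimal among **all** encoders (Section 4). This is the main result. It covers the setting of [1], in which the grid is fixed and $D\to\infty$, as well as grids with up to $\varepsilon^{-3}$ channels.

(3) Among schemes that bind each input by an arbitrary map into the unit ball and then add, the same exponent is optimal without this limit on the number of channels (Section 4).

## 2 Superposition Schemes

**Channels.** Put $C=MN\ge2$. Channel $c=(u,n)\in[M]\times[N]$ carries a key $k^{(u,n)}$ and a query $q^{(u,n)}$ in $\mathbb R^D$. Token positions play no role and are omitted. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Matrices are paired by the Frobenius inner product. Logarithms are natural.

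**Encoders.** A *scheme* consists of maps
$$K_u:(\mathbb R^D)^N\to\mathbb R^D\quad(u\in[M]),\qquad Q_n:(\mathbb R^D)^M\to\mathbb R^D\quad(n\in[N]).$$
They may depend on a shared random seed, and need only be jointly measurable in the seed and the inputs. The interference in channel $(u,n)$ is

$$Z_{u,n}=\big\langle K_u(k^{(u,1)},\dots,k^{(u,N)}),\,Q_n(q^{(1,n)},\dots,q^{(M,n)})\big\rangle-\langle k^{(u,n)},q^{(u,n)}\rangle .$$

A scheme is *bind-and-add* if
$$K_u=\sum_w f_{u,w}(k^{(u,w)}),\qquad Q_n=\sum_t f'_{t,n}(q^{(t,n)}),$$
where the random maps $f_{u,w},f'_{t,n}$ send the unit ball into itself. They need not be linear. FAVOR+S is of this form.

**Failure probability.** The best guarantee available at width $D$ is

$$\delta^*=\inf_{\text{schemes}}\ \sup_{\text{inputs in the unit ball}}\ \max_{u,n}\ \mathbb P\{|Z_{u,n}|>\varepsilon\}.$$

Let $\delta^*_{\rm add}\ge\delta^*$ be the same infimum over bind-and-add schemes. Both quantities turn out to be governed by

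$$\Lambda=\frac{D\varepsilon^2}{2(C-1)}.$$

## 3 Orthogonal Binding

**Sign keys on concentrated inputs.** Suppose that all keys and queries equal the first basis vector. The FAVOR+S score is then $(1+S)(1+T)$, where $S$ and $T$ are independent sums of $N-1$ and $M-1$ random signs. This integer equals the intended score $1$ with probability at most $1/2$, whatever $D$ is.

**Rotations as keys.** Give each channel an independent Haar-distributed orthogonal matrix $O^{(u,n)}$, and set

$$K_u=\sum_wO^{(u,w)}k^{(u,w)},\qquad Q_n=\sum_tO^{(t,n)}q^{(t,n)}.\tag{3}$$

The matrices can be multiplied into the key and query projections of their channels in advance, so they add no arithmetic per token.

**Distortion under orthogonal binding.** *For all unit inputs, the probability that a score $s=\cos\measuredangle(k^{(u,n)},q^{(u,n)})$ is distorted by a factor outside $[1-\alpha,1+\alpha]$ is at most*
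$$2\exp\Big(-\frac{D\alpha^2s^2}{2(MN-1+(2\alpha+\alpha^2)s^2)}\Big).$$

Theorem 1 in Appendix A gives the bound for arbitrary norms.

## 4 The Limit of Attention in Superposition

**Unavoidable distortion.** *Let $\varepsilon\to0$ and $\Lambda/\log(C/\varepsilon)\to\infty$. Then $\delta^*_{\rm add}=e^{-(1+o(1))\Lambda}$. If also $C\le\varepsilon^{-3}$, then $\delta^*=e^{-(1+o(1))\Lambda}$.*

This is Theorem 2, proved in Appendix B.

**Consequences.** For every fixed grid,

$$\lim_{\varepsilon\to0}\ \limsup_{D\to\infty}\ \frac{-\log\delta^*}{D\varepsilon^2}=\frac1{2(MN-1)},$$

and the same holds with $\liminf$. In the range of the theorem, the width beyond which failure probability $\delta$ is attainable is
$$(2+o(1))(MN-1)\,\varepsilon^{-2}\log(1/\delta).$$

The converse uses only unit inputs drawn from absolutely continuous laws, so pairs with $s=0$ do not matter. It therefore also applies to the multiplicative formulation of [1]. On a fixed grid, no family of schemes has failure probability $O(e^{-\kappa D\alpha^2s^2})$ for all unit inputs and all small $\alpha|s|$ with $\kappa>1/(2(MN-1))$.

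**Idea of the proof.** Feed the encoders Gaussian keys and queries with a small cross-covariance $R$. To first order, the mean scores depend on $R$ through a matrix of rank at most $D$, whereas the intended scores depend on it through a matrix of rank $CD$. This mismatch yields an $R$ that produces a mean error just above $\varepsilon$, at a relative entropy just above $\Lambda$ from independent inputs. A change of measure then bounds the failure probability from below.

The difficulty is that an arbitrary encoder need not have any moments, and its nonlinear terms might cancel the linear one. We first find large sets of inputs on which the scores are bounded and have a bounded Euclidean factorization. We then transport all inputs into these sets. The mean score becomes a power series in $R$, and Markov's polynomial inequality controls its nonlinear terms.

## 5 Related Work

The closest work is [1], which introduced the grid and proved (1). Interference under sign binding is a Rademacher quadratic form, so the Hanson–Wright inequality applies. Skórski's sharp version [2] already gives the leading exponent $\Lambda$ on inputs with coordinates of equal magnitude. Concentration bounds for other vector-symbolic operations appear in [3, 4]. Matrix binding is due to Gallant and Okaywe [5], and Cheung et al. [6] used random rotations to superpose models. These works analyze particular mechanisms, while Theorem 2 concerns all of them.

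For one vector and a random linear map, the optimal Johnson–Lindenstrauss dimension is known in order [7, 8] and with its sharp constant [9]. Lower bounds for nonlinear embeddings of finite sets [10] are up to constant factors. Hadar et al. [11] obtain a sharp constant for estimating a correlation from a given number of bits. Those results do not determine $\delta^*$: here the messages are real vectors, the two sides use different nonlinear maps, and each message serves several channels.

Several ideas in the proof come from elsewhere. The rank computation is a form of the Welch bound [12]. Lemma 3 uses Alon's entrywise-power argument [13], which Latała and Nayar [14] applied to random vectors in a related way. Transport into a set of small measure follows Marton [15]. Comparing opposite Gaussian correlations on a large product set resembles the Gap-Hamming argument of Chakrabarti and Regev [16]. Lemma 4 is a familiar truncation device from proofs of Pisier's $K$-convexity estimate.

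## 6 Conclusion

In the range of Theorem 2, each additional channel costs $(2+o(1))\varepsilon^{-2}\log(1/\delta)$ dimensions. Random rotations followed by addition achieve this cost on every input, and no nonlinear encoder lowers it in the worst case.

## Appendix A: Noise under Orthogonal Binding

**Theorem 1 (Inter-Channel Noise for All Inputs).** *Use the scheme (3) with arbitrary inputs in $\mathbb R^D$. Fix a channel $(u,n)$ and put*
$$s=\langle k^{(u,n)},q^{(u,n)}\rangle,\qquad V=\sum_{(w,t)\ne(n,u)}|k^{(u,w)}|^2\,|q^{(t,n)}|^2 .$$
*Then for every $\varepsilon>0$,*
$$\mathbb P\{|Z_{u,n}|>\varepsilon\}\le2\exp\Big(-\frac{D\varepsilon^2}{2(V+2|s|\varepsilon+\varepsilon^2)}\Big).$$
*In particular, (2) holds for inputs in the unit ball.*

*Proof.* If $\theta$ is uniform on the unit sphere, then $\mathbb E\theta_1^{2j}\le(2j-1)!!/D^j$. Hence

$$\mathbb Ee^{\langle\theta,z\rangle}\le e^{|z|^2/(2D)}\qquad(z\in\mathbb R^D).\tag{4}$$

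Condition on $O^{(u,n)}$, and let $k,q$ be the bound key and query of this channel. Write $K_u=k+S$ and $Q_n=q+T$. Then $S$ and $T$ are independent, and
$$Z_{u,n}=\langle k,T\rangle+\langle S,q\rangle+\langle S,T\rangle .$$
Put $A=\sum_{w\ne n}|k^{(u,w)}|^2$ and $B=\sum_{t\ne u}|q^{(t,n)}|^2$, so that $V=AB+A|q|^2+B|k|^2$.

The interference is affine in each of $S$ and $T$. By (4), replacing them in turn by independent $\mathcal N(0,AI/D)$ and $\mathcal N(0,BI/D)$ vectors can only increase its moment generating function. For $\mu^2V<1$, Gaussian integration gives

$$\frac1D\log\mathbb Ee^{D\mu Z_{u,n}}\le-\frac12\log(1-\mu^2AB)+\frac{\mu^2(A|q|^2+B|k|^2+2\mu ABs)}{2(1-\mu^2AB)}\le\frac{\mu^2V(1+2|\mu s|)}{2(1-\mu^2V)}.$$

The second step uses $-\log(1-x)\le x/(1-x)$ and $AB\le V$.

Let $V'=V+2|s|\varepsilon+\varepsilon^2$ and $\mu=\pm\varepsilon/V'$. Then $\mu^2V<1$ and
$$V(1+2|\mu s|)+\mu^2VV'=V+\frac V{V'}(2|s|\varepsilon+\varepsilon^2)\le V'.$$
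Thus $\log\mathbb Ee^{D\mu Z_{u,n}}\le D\mu^2V'/2$, and Chernoff's bound for the two tails completes the proof. ∎

## Appendix B: The Converse for Arbitrary Encoders

**Theorem 2 (Optimal Interference Exponent).** *Consider any sequence of parameters $(M,N,D,\varepsilon)$ with $C\ge2$, $\varepsilon\to0$ and $\Lambda/\log(C/\varepsilon)\to\infty$.*

*(a) If $C\le\varepsilon^{-3}$, then $-\log\delta^*=(1+o(1))\Lambda$.*

*(b) With no further condition on $C$, $-\log\delta^*_{\rm add}=(1+o(1))\Lambda$.*

*Proof.* Theorem 1 gives $\delta^*\le\delta^*_{\rm add}\le e^{-(1-o(1))\Lambda}$. For the converse, suppose that for some fixed $\xi\in(0,1)$, along a subsequence, there are schemes with failure probability at most $e^{-(1+\xi)\Lambda}$. We derive a contradiction, for (a) in B.1–B.5 and for (b) in B.6. The tools (T1)–(T4) and Lemmas 3 and 4 are stated in Appendix C.

All estimates are meant far enough along the subsequence. They are uniform over channels, and implicit constants depend only on $\xi$. Put
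$$\ell=\log(1/\varepsilon),\qquad\eta=\varepsilon^{30}.$$
We always have $D^{-1/2}=o(\varepsilon)$. In case (a) we also have $D/\Lambda\le2\varepsilon^{-5}$, and hence $\eta D=o(\Lambda)$.

### B.1 Gaussian inputs

For $x=(x_1,\dots,x_N)\in\mathbb R^{ND}$, write $K_u(x)$ for the encoding of the unit vectors $x_w/|x_w|$. Define $Q_n(y)$ for $y\in\mathbb R^{MD}$ in the same way. For $c=(u,n)$ put

$$F_c(x,y)=\langle K_u(x),Q_n(y)\rangle,\qquad s_c(x,y)=\frac{\langle x_n,y_u\rangle}{|x_n||y_u|},\qquad\mathcal E_c=\{|F_c-s_c|>\varepsilon\}.$$

Let $\gamma$ denote standard Gaussian measure in any dimension. For an $ND\times MD$ matrix $R$ with $\|R\|<1$, let $P_R$ be the centered Gaussian law of $(x,y)$ with standard marginals and $\mathbb E\,xy^\top=R$. Write $\mathbb E_R$ for its expectation and $h_R=dP_R/dP_0$. Let $J_c$ be the $ND\times MD$ matrix with $I_D$ in block $(n,u)$ and zeros elsewhere. Then $\mathbb E_R\langle x_n,y_u\rangle=\langle J_c,R\rangle$.

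Let $\Gamma=\varepsilon^{64}\mathbb Z\cap[-\frac12,\frac12]$. Since $C|\Gamma|=e^{o(\Lambda)}$, Fubini's theorem lets us fix a seed for which

$$P_{\rho J_c}(\mathcal E_c)\le e^{-(1+\xi/2)\Lambda}\qquad\text{for all $c$ and all $\rho\in\Gamma$.}\tag{5}$$

The encoders are now deterministic. By (4), $P_0\{|s_c|>2\varepsilon\}\le2e^{-2D\varepsilon^2}\le2e^{-4\Lambda}$. Together with (5) at $\rho=0$, this gives

$$P_0\{|F_c|>3\varepsilon\}\le e^{-\Lambda}.\tag{6}$$

### B.2 A bounded factorization on large sets

Set
$$j=\lfloor\Lambda/(30\ell)\rfloor,\qquad\lambda=\sqrt{4eD/j},\qquad b=3\varepsilon\lambda,\qquad T=\lceil e^{\Lambda/2}\rceil .$$
Then $1\le j\le D$ and $\lambda^2=O(\varepsilon^{-5}\ell)$, so $\lambda^2\le\varepsilon^{-6}$. It follows that

$$\lambda^{2j}\le e^{\Lambda/5},\qquad\varepsilon\le b=O(\varepsilon^{-3/2}\sqrt\ell).\tag{7}$$

Draw $T$ independent copies $X_1,\dots,X_T$ of $K_u(x)$, with $u$ uniform and $x\sim\gamma$. Let $\mathcal K=\lambda\operatorname{conv}\{\pm X_1,\dots,\pm X_T\}$, and define
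$$A'_u=\{x:K_u(x)\in\mathcal K\},\qquad B'_n=\{y:\max_i|\langle X_i,Q_n(y)\rangle|\le3\varepsilon\}.$$
By Lemma 3, (6) and (7),
$$\mathbb E\Big[\sum_u(1-\gamma(A'_u))+\sum_n(1-\gamma(B'_n))\Big]\le Me^{-3\Lambda/10}+NTe^{-\Lambda}\le\eta .$$
Fix a sample for which all these sets have measure at least $1-\eta$. By construction, $|F_c|\le b$ on $A'_u\times B'_n$.

Regard $\mathcal K$ as a convex body in its linear span, and let $\pi$ be the orthogonal projection onto that span. On $B'_n$ we have $\pi Q_n\in b\mathcal K^\circ$. Apply (T1) with $t=\kappa_0/\eta$. It gives an invertible map $S$ such that each of $S\mathcal K$ and $S^{-\top}\mathcal K^\circ$ is covered by at most $e^{\eta D}$ Euclidean balls of radius $t$.

For each $u$, choose the ball that contains $SK_u$ on the largest part of $A'_u$. For each $n$, do the same with $b^{-1}S^{-\top}\pi Q_n$ on $B'_n$. We obtain sets $A_u\subset A'_u$ and $B_n\subset B'_n$ with

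$$\gamma(A_u),\ \gamma(B_n)\ge(1-\eta)e^{-\eta D}\ge e^{-3\eta D},\tag{8}$$

and vectors $z_u,z'_n$ such that, on $A_u\times B_n$,

$$F_c(x,y)=\langle z_u+\varphi_u(x),\,z'_n+\psi_n(y)\rangle,\qquad|\varphi_u|\le t,\quad|\psi_n|\le bt,\quad|F_c|\le b.\tag{9}$$

Here $\varphi_u=SK_u-z_u$ and $\psi_n=S^{-\top}\pi Q_n-z'_n$, padded with zeros so that they take values in $\mathbb R^D$. If $\mathcal K=\{0\}$, then (8) and (9) hold with $A_u=A'_u$, $B_n=B'_n$ and all these vectors zero. Note that $bt^2+1\le\varepsilon^{-62}$.

### B.3 Transporting the inputs

By (T2) and (8), there is a Markov kernel $x\mapsto\tilde x$ that sends $\gamma$ to $\gamma(\cdot\mid A_u)$ and satisfies $\mathbb E|x-\tilde x|^2\le6\eta D$. Fix one such kernel for each $u$, and likewise one kernel $y\mapsto\tilde y$ for each $B_n$. Given $(x,y)\sim P_R$, apply the two kernels of channel $c$ independently, and define
$$m_c(R)=\mathbb E_RF_c(\tilde x,\tilde y).$$
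By (9), $|m_c(R)|\le b$ for every $R$.

Call $R$ *admissible for $c$* if either

- (i) $R=\rho J_c$ with $\rho\in\Gamma$, or
- (ii) $\|R\|\le3\varepsilon$ and $\frac12\|R\|_F^2\le(1+\xi/4)\Lambda$.

We claim that every admissible $R$ satisfies

$$\big|m_c(R)-\langle J_c,R\rangle/D\big|\le(1+o(1))\varepsilon.\tag{10}$$

**The intended score.** The triangle inequality gives
$$\Big|\frac{\tilde x_n}{|\tilde x_n|}-\frac{x_n}{\sqrt D}\Big|\le\Big|1-\frac{|x_n|}{\sqrt D}\Big|+\frac{2|\tilde x_n-x_n|}{\sqrt D}.$$
The right side has $L^2$ norm at most $\sqrt{2/D}+2\sqrt{6\eta}=o(\varepsilon)$, and the same holds for $y_u$. By Cauchy–Schwarz, $\mathbb E_Rs_c(\tilde x,\tilde y)=\langle J_c,R\rangle/D+o(\varepsilon)$. Hence

$$\big|m_c(R)-\langle J_c,R\rangle/D\big|\le\varepsilon+(b+1)\,P_R\{(\tilde x,\tilde y)\in\mathcal E_c\}+o(\varepsilon).\tag{11}$$

By (7), it suffices to show that the probability in (11) is $O(\varepsilon^{10})$.

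**Change of measure.** The law of $(x,y,\tilde x,\tilde y)$ under $R$ has density $h_R(x,y)$ with respect to its law under $0$. Under $0$, the pair $(\tilde x,\tilde y)$ has density at most $e^{6\eta D}$ with respect to $P_0$, by (8). Therefore, for any $R'$ and $\Delta$,

$$P_R\{(\tilde x,\tilde y)\in\mathcal E_c\}\le P_R\{h_R(x,y)>e^\Delta h_{R'}(\tilde x,\tilde y)\}+e^{\Delta+6\eta D}P_{R'}(\mathcal E_c).\tag{12}$$

**Case (i).** Take $R'=R$ and $\Delta=\Lambda/2$. The last term of (12) is $e^{-\Omega(\Lambda)}$ by (5). Up to an additive constant,
$$\log h_R(x,y)=\frac{2\rho\langle x_n,y_u\rangle-\rho^2(|x_n|^2+|y_u|^2)}{2(1-\rho^2)}.$$
This is a quadratic form in $\zeta=(x_n,y_u)$ with operator norm at most $1/2$. Since $\mathbb E|\zeta|^2=2D$ and $\mathbb E|\zeta-\tilde\zeta|^2\le12\eta D$,
$$\mathbb E_R\big|\log h_R(x,y)-\log h_R(\tilde x,\tilde y)\big|\le\tfrac12\mathbb E_R\big[|\zeta-\tilde\zeta|\,|\zeta+\tilde\zeta|\big]=O(\sqrt\eta\,D).$$
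The first term on the right of (12) is thus $O(\sqrt\eta\,D/\Lambda)=O(\varepsilon^{10})$.

**Case (ii).** Take $R'=0$ and $\Delta=(1+\xi/3)\Lambda$. The last term of (12) is again $e^{-\Omega(\Lambda)}$ by (5). Let $\sigma_i$ be the singular values of $R$, and put $\theta=\xi/100$. Gaussian integration in the singular bases gives
$$\log\mathbb E_Rh_R^\theta=-\frac12\sum_i\big[\theta\log(1-\sigma_i^2)+\log(1-\theta^2\sigma_i^2)\big]\le\frac{\theta(1+\theta)\|R\|_F^2}{2(1-9\varepsilon^2)}\le\theta(1+0.3\xi)\Lambda .$$
Hence $P_R\{h_R>e^\Delta\}\le e^{-\theta\xi\Lambda/30}$.

Since $e^{-\Omega(\Lambda)}=O(\varepsilon^{10})$, this proves (10) in both cases.

### B.4 The linear part of the mean score

Let $\bar\varphi_u(x)=\mathbb E[\varphi_u(\tilde x)\mid x]$ and $\bar\psi_n(y)=\mathbb E[\psi_n(\tilde y)\mid y]$. The marginal laws of $\tilde x$ and $\tilde y$ do not depend on $R$. By (9), $m_c(R)$ therefore equals $\mathbb E_R\langle\bar\varphi_u(x),\bar\psi_n(y)\rangle$ plus a constant. Define
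$$\Phi_u=\mathbb E[\bar\varphi_u(x)x^\top],\qquad\Psi_n=\mathbb E[\bar\psi_n(y)y^\top],\qquad G_c=\Phi_u^\top\Psi_n .$$
Apply (T3) to each coordinate and use Cauchy–Schwarz. For $\|U\|\le1$ and $|\tau|<1$ we get

$$m_c(\tau U)=\sum_{i\ge0}a_{c,i}(U)\tau^i,\qquad a_{c,1}(U)=\langle G_c,U\rangle,\qquad\sum_{i\ge1}|a_{c,i}(U)|\le bt^2.\tag{13}$$

Consider $f(\rho)=m_c(\rho J_c)-\rho$. Its nonconstant coefficients have absolute sum at most $\varepsilon^{-62}$, so $f$ is $\varepsilon^{-62}$-Lipschitz on $[-\frac12,\frac12]$. By (10), $|f|\le2\varepsilon$ on $\Gamma$, and hence $|f|\le3\varepsilon$ on the whole interval. Lemma 4 gives
$$|\langle G_c,J_c\rangle-1|=|f'(0)|=O(\varepsilon\ell^2)=o(1).$$

Arrange the $G_{(u,n)}$ as the blocks of a matrix $G$ with $M$ block rows and $N$ block columns. Form $J$ from the $J_{(u,n)}$ in the same way. Both matrices have size $CD\times CD$. The matrix $J$ is a permutation matrix, and $G=[\Phi_1\cdots\Phi_M]^\top[\Psi_1\cdots\Psi_N]$. Consequently,

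$$\operatorname{rank}G\le D,\qquad\langle G,J\rangle=(1+o(1))C.\tag{14}$$

### B.5 Choosing the correlation

Let $\Pi$ be an orthogonal projection of rank exactly $D$ with $\Pi G=G$. Put $X=(C\Pi-I)J$, and denote its blocks by $X_c$. The matrix $C\Pi-I$ has eigenvalue $C-1$ with multiplicity $D$, and eigenvalue $-1$ with multiplicity $(C-1)D$. Hence
$$\|X\|=C-1,\qquad\|X\|_F^2=C(C-1)D,\qquad\langle J,X\rangle=0,\qquad\langle G,X\rangle=(C-1)\langle G,J\rangle .$$

Define
$$g_c=\langle G_c-J_c/D,\,X_c\rangle,\qquad v_c=\|X_c\|_F^2/D .$$
By (14), their averages over the $C$ channels are $(1+o(1))(C-1)$ and $C-1$, respectively. So some channel $c$ satisfies

$$2g_c-v_c\ge\nu,\qquad\text{where }\nu=(1-o(1))(C-1).\tag{15}$$

In particular $g_c\ge\nu/2$, and $g_c^2\ge\nu v_c$ by the inequality of arithmetic and geometric means. For this channel, set
$$R=(1+\xi/10)\,\varepsilon\,X_c/g_c .$$
Then $\|R\|\le3\varepsilon$ and
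$$\tfrac12\|R\|_F^2\le(1+\xi/10)^2\,\frac{D\varepsilon^2}{2\nu}\le(1+\xi/4)\Lambda .$$
Both $R$ and $-R$ are therefore admissible, and (10) yields

$$\tfrac12\big(m_c(R)-m_c(-R)\big)\le\langle J_c,R\rangle/D+(1+o(1))\varepsilon.\tag{16}$$

Now apply Lemma 4 to $f(\tau)=m_c(\tau R/(3\varepsilon))$, using (13) and $|f|\le b$. It gives $|f'''|=O(b\ell^6)$ on $[-\frac12,\frac12]$. Expand to second order at $0$ and evaluate at $\tau=\pm3\varepsilon$. The even terms cancel, and the remainder is $O(\varepsilon^3b\ell^6)=o(\varepsilon)$ by (7). Thus

$$\tfrac12\big(m_c(R)-m_c(-R)\big)=\langle G_c,R\rangle+o(\varepsilon).\tag{17}$$

Together, (16) and (17) give
$$(1+\xi/10)\varepsilon=\langle G_c-J_c/D,\,R\rangle\le(1+o(1))\varepsilon .$$
This contradiction proves (a).

### B.6 Bind-and-add schemes with any number of channels

Fix the seed as in B.1, now with $\Gamma=\{0,\pm\sqrt\varepsilon\}$. No transport is needed. Take $\tilde x=x$, $\tilde y=y$ and $b=C$, which bounds $|F_c|$ everywhere.

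For admissible $R$ we have $P_R(\mathcal E_c)=e^{-\Omega(\Lambda)}$. In case (i) this is (5). In case (ii) it follows from the argument of B.3 with $\eta=0$. Since $Ce^{-\Omega(\Lambda)}=o(\varepsilon)$, inequality (11) again gives (10).

Put $\varphi_u=K_u-\mathbb EK_u$ and $\psi_n=Q_n-\mathbb EQ_n$. The summands of each encoder are independent, so $\mathbb E|\varphi_u|^2\le N$ and $\mathbb E|\psi_n|^2\le M$. Define $G_c$ and the coefficients $a_{c,i}$ from these functions as in B.4.

For a block matrix $Y$ with $\|Y\|\le1$, let $H_c(Y)=\sum_{i\ge2}|a_{c,i}(Y_c)|$. We claim that

$$\sum_cH_c(Y)\le\Big(\sum_u\mathbb E|\varphi_u|^2\Big)^{1/2}\Big(\sum_n\mathbb E|\psi_n|^2\Big)^{1/2}\le C.\tag{18}$$

Indeed, let $\alpha_u$ and $\beta_n$ be the Hermite tensors of order $i\ge2$ of one fixed coordinate of $\varphi_u$ and $\psi_n$. Since $\|Y_c\|\le1$,
$$|\langle\alpha_u,Y_c^{\otimes i}\beta_n\rangle|\le\big|(Y_c^\top\otimes I\otimes\cdots\otimes I)\alpha_u\big|\;\big|(I\otimes Y_c\otimes I\otimes\cdots\otimes I)\beta_n\big|.$$
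Moreover, $\sum_nY_{(u,n)}Y_{(u,n)}^\top\preceq I$ and $\sum_uY_{(u,n)}^\top Y_{(u,n)}\preceq I$, because these are diagonal blocks of $YY^\top$ and $Y^\top Y$. Cauchy–Schwarz over channels, orders and coordinates proves (18).

Apply (10) at $\pm\sqrt\varepsilon J_c$ and subtract. This gives
$$|\langle G_c,J_c\rangle-1|\le2\sqrt\varepsilon+\varepsilon H_c(J).$$
Summing over $c$ and using (18), we recover (14).

Define $X,g_c,v_c$ as in B.5, and put $Y=X/(C-1)$. By (18) and averaging, we can strengthen (15) to
$$2g_c-v_c-\varepsilon(C-1)H_c(Y)\ge\nu,\qquad\nu=(1-o(1))(C-1).$$
Choose $R$ for this channel as before, so that (16) holds. We have $R=\tau Y_c$ with
$$\tau=(1+\xi/10)\,\varepsilon(C-1)/g_c\le3\varepsilon .$$
The strengthened inequality implies $\varepsilon(C-1)H_c(Y)\le2g_c$, and hence $\tau H_c(Y)\le3$. The odd terms of order at least three therefore contribute at most $\tau^3H_c(Y)\le27\varepsilon^2$. So (17) holds, and the same contradiction proves (b). ∎

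## Appendix C: Supporting Theorems

The proof uses four published results.

**(T1) Regular $M$-position [17].** There is an absolute constant $\kappa_0\ge1$ with the following property. Every origin-symmetric convex body $\mathcal K\subset\mathbb R^d$ has an invertible linear image $S\mathcal K$ such that, for all $t\ge1$, each of $S\mathcal K$ and $(S\mathcal K)^\circ$ can be covered by at most $e^{\kappa_0d/t}$ Euclidean balls of radius $t$.

**(T2) Gaussian transportation inequality [18].** Every probability measure $\mu$ on $\mathbb R^d$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,\gamma)$. For $\mu=\gamma(\cdot\mid A)$, this bound equals $2\log(1/\gamma(A))$.

**(T3) Hermite expansion [19].** A function $f\in L^2(\gamma)$ has symmetric coefficient tensors $f_i$ of order $i\ge0$, with $\sum_i|f_i|^2=\mathbb Ef^2$ and $f_1=\mathbb E[f(x)x]$. For two such functions,
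$$\mathbb E_R[f(x)g(y)]=\sum_{i\ge0}\langle f_i,R^{\otimes i}g_i\rangle .$$

**(T4) Markov's polynomial inequality [20].** A real polynomial $p$ of degree at most $m$ satisfies $\sup|p'|\le2m^2\sup|p|$, where both suprema are over $[-\frac12,\frac12]$.

It also uses the following two lemmas.

**Lemma 3 (Hull of a Sample).** *Let $X_0,\dots,X_T$ be i.i.d. in $\mathbb R^D$ with an arbitrary law. For an integer $1\le j\le D$, put $\lambda=\sqrt{4eD/j}$. Then*
$$\mathbb P\big\{X_0\notin\lambda\operatorname{conv}\{\pm X_1,\dots,\pm X_T\}\big\}\le\frac{\lambda^{2j}}{T+1}.$$

*Proof.* Call an index $i$ exposed if $X_i\notin\lambda\operatorname{conv}\{\pm X_l:l\ne i\}$. By exchangeability, it suffices to show that the number $m$ of exposed indices never exceeds $\lambda^{2j}$.

For each exposed $i$, separation gives a vector $y_i$ with $\langle X_i,y_i\rangle=1$ and $|\langle X_l,y_i\rangle|\le1/\lambda$ for all $l\ne i$. Consider the $m\times m$ matrix $H=(\langle X_l,y_i\rangle^j)$ indexed by the exposed indices. Its rank is at most
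$$\binom{D+j-1}{j}\le r:=(2eD/j)^j,$$
and $\lambda^{2j}=2^jr\ge2r$. Therefore
$$m^2=(\operatorname{tr}H)^2\le r\|H\|_F^2\le r(m+m^2\lambda^{-2j})\le rm+m^2/2 .$$
Hence $m\le2r\le\lambda^{2j}$. ∎

**Lemma 4 (Derivatives of a Bounded Series).** *Let $\varepsilon$ be sufficiently small, $\ell=\log(1/\varepsilon)$ and $\beta\ge\varepsilon$. Suppose that the real power series $f(\tau)=\sum_ia_i\tau^i$ satisfies $\sum_{i\ge1}|a_i|\le\varepsilon^{-62}$, and that $|f|\le\beta$ on $[-\frac12,\frac12]$. Then, on that interval,*
$$|f'|=O(\beta\ell^2),\qquad|f'''|=O(\beta\ell^6).$$

*Proof.* Truncate the series at degree $m=\lceil200\ell\rceil$. On the interval, the remainder and its first three derivatives are bounded by
$$\varepsilon^{-62}\max_{i>m}i^32^{3-i}\le\varepsilon .$$
The polynomial part is therefore bounded by $2\beta$. Apply (T4) to it once for $f'$ and three times for $f'''$. ∎

## Appendix D: Limitations

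Theorem 2 identifies the exponent to leading order as $\varepsilon\to0$. It does not give the exact exponent at a fixed $\varepsilon$, and it does not cover $\Lambda=O(\log(C/\varepsilon))$. For $C>\varepsilon^{-3}$, the converse is proved only for bind-and-add schemes.

The guarantees concern worst-case inputs, so an encoder trained on structured data may do better on that data. Like the main theorem of [1], they concern attention scores, and do not address the random-feature approximation of the softmax or interference between values. Orthogonal binding also stores one matrix per channel, whereas sign binding stores one vector.
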